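# The cost of unknown predictor covariance in high-dimensional linear models with graphical structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a linear model with $n$ observations, $d$ Gaussian predictors, Gaussian errors and a bounded signal-to-noise ratio, where $d/n\to\rho\in(0,\infty)$. Ridge regression is asymptotically minimax for prediction when the predictor covariance $\Sigma$ is known. We ask how much is lost when one knows only that $\Sigma^{-1}$ lies in a given linear space of dimension $k$, as in a Gaussian graphical model with a known graph. Let $N$ count all available predictor vectors, with or without outcomes. We prove that if $k/(nN)\to\tau$, then asymptotically the minimax predictive risk exceeds its known-covariance value by between $c\tau$ and $C\tau$. The positive constants $c,C$ depend only on $\rho$ and the signal-to-noise bound. The linear space is arbitrary, and nothing is assumed about the eigenvalues of $\Sigma$. In particular, without unlabeled data, the known-covariance risk is attainable in a graphical model if and only if the graph has $o(n^2)$ edges. The upper bound is attained by a generalized ridge rule whose penalty depends on all of the predictor vectors, including the new one. Its analysis rests on a concentration inequality for Gaussian matrices conditioned on quadratic statistics. Linear restrictions on $\Sigma$ itself behave differently: when $d>N$, a model with $d+1$ parameters can rule out non-trivial prediction.

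**AMS subject classifications:** Primary 62J07; secondary 62C20, 62H22.
**Keywords and phrases:** Gaussian graphical model, linear concentration model, minimax risk, out-of-sample prediction, ridge regression, sufficiency, unlabeled data.

## 1. Introduction

Suppose that outcomes $y_1,\dots,y_n$ are generated from predictors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ by

$$y_i=\mathbf x_i^T\beta+\epsilon_i,\qquad \mathbf x_i\sim N(0,\Sigma),\quad \epsilon_i\sim N(0,\sigma^2), \tag{1}$$

with all predictors and errors independent. The task is to predict a new outcome. We do not assume that $\beta$ is sparse, only that the signal-to-noise ratio $\beta^T\Sigma\beta/\sigma^2$ is at most $\eta^2$.

Dicker (2013) showed that knowledge of $\Sigma$ matters a great deal in this problem when $d/n\to\rho>0$. If $\Sigma$ is known, a ridge estimator improves on the null estimator for every $\rho$, and it is asymptotically minimax (Dicker, 2016). If $\Sigma$ is arbitrary, the best linearly equivariant, scale invariant estimator is strictly worse than ridge, and it is zero once $d\ge n$. For the cases in between, Dicker suggested substituting an operator norm-consistent estimate of $\Sigma$ into the ridge estimator. This leaves open how much must be known about $\Sigma$, and what partial knowledge is worth.

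We answer these questions for linear concentration models (Anderson, 1970), in which $\Sigma^{-1}$ lies in a known linear space. These include all Gaussian graphical models (Dempster, 1972) and their versions with symmetry constraints (Højsgaard and Lauritzen, 2008). Up to constant factors, the answer depends on the space only through its dimension $k$. If $N$ predictor vectors are available in all, Theorem 1 shows that, in the limit,

$$\text{minimax risk}-\text{minimax risk with known }\Sigma\ \asymp\ \frac{k}{nN}.$$

Thus cliques, hubs and cycles in a graph affect the order of the cost only through the number of edges that they contain. Nearly singular covariance matrices do not change its order either.

The results are of three kinds. The first is an upper bound (Theorem 2), which holds in finite samples. We condition on the sufficient statistic for $\Sigma$. This produces a regression problem whose design distribution is known, and we use an approximately minimax rule for that problem. The conditional design is neither Gaussian nor independent across rows, since it lives on an intersection of $k$ quadrics. The main technical step (Lemma B3) shows that, off a small event, this conditioning moves 1-Lipschitz functions of the standardized design by only $O(\sqrt k)$, whatever the linear space. Theorem 3 removes the need to know $\eta^2$.

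The second is a matching lower bound for all prediction rules, equivariant or not. In every linear concentration model we construct a prior on $(\beta,\Sigma)$ under which $\beta$, given the predictors, is essentially Gaussian. A symmetry argument shows that its effect on the risk is proportional to $k$.

The third kind consists of two comparisons, both based on the star graph. If this graph describes conditional independence, the known-covariance risk is attainable, even though $\Sigma$ cannot be consistently estimated in operator norm when $N=O(d)$. If it describes marginal independence and $d>N$, no rule improves on the null rule in the worst case.

The closest earlier results are those of Dicker (2013, 2016). Brown (1990) found that the design distribution can matter even though it is ancillary for $\beta$. When $\beta$ is unrestricted, least squares is minimax and $\Sigma$ plays no role (Mourtada, 2022). Dobriban and Wager (2018), Stark et al. (2026) and Lu et al. (2026) analyze or optimize spectral estimators under general covariance. Ayme and Loureiro (2025) study optimal linear rules over ellipsoids. To our knowledge, the minimax cost of an unknown covariance matrix in a graphical or linear concentration model has not been determined before. Conditioning on a sufficient statistic to relax a known-design assumption was used for variable selection by Huang and Janson (2020), and we borrow that idea. Other sources are credited where they are used.

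Section 2 fixes notation, and Section 3 states the main theorem. The prediction rules are constructed in Section 4. Section 5 contains the comparisons, and Section 6 discusses limitations. All proofs are in the Appendices.

## 2. Notation, definitions, and the statistical setting

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the positive semidefinite order $\preceq$.

Put $\ell=n+1$. The data are $\mathbf y=(y_1,\dots,y_n)^T$ and $N\ge\ell$ independent $N(0,\Sigma)$ vectors $\mathbf x_1,\dots,\mathbf x_N$. The vector $\mathbf x_\ell$ is the new predictor, whose outcome $y_\ell$ follows (1) and is not observed. Any remaining vectors are unlabeled data, so the usual supervised problem has $N=n+1$. Let $X$ and $X_+$ be the matrices whose rows are the first $n$ and the first $\ell$ predictors, and let

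$$S=\frac1\ell X_+^TX_+,\qquad S_N=\frac1N\sum_{i=1}^N\mathbf x_i\mathbf x_i^T .$$

A *prediction rule* $\hat y$ is any measurable function of the data. Its predictive risk at $V=(\beta,\Sigma,\sigma^2)$ is

$$R_V(\hat y)=\sigma^{-2}E_V(\hat y-\mathbf x_\ell^T\beta)^2=\sigma^{-2}E_V(\hat y-y_\ell)^2-1 .$$

For $\hat y=\mathbf x_\ell^T\hat\beta(\mathbf y,X)$, this is the risk studied by Dicker (2013).

Our benchmark is the oracle ridge estimator $\{X^TX+(d/\eta^2)\Sigma\}^{-1}X^T\mathbf y$. By Proposition 4 of Dicker (2013), its risk at signal-to-noise ratio $\eta^2$ is

$$R_{r,n}(\eta^2)=E_I\operatorname{tr}\{X^TX+(d/\eta^2)I\}^{-1},$$

where $E_I$ is expectation under $\Sigma=I$. As $d/n\to\rho\in(0,\infty)$, this converges to $R_r(\eta^2,\rho)$, the positive root $R$ of

$$\rho R^2+\{\rho+\eta^2(1-\rho)\}R=\rho\eta^2. \tag{2}$$

It satisfies $R_r(\eta^2,\rho)<\eta^2$.

## 3. Linear concentration models

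**Definition 1.** Let $\mathcal L$ be a linear space of symmetric $d\times d$ matrices that contains a positive definite matrix, and let $k=\dim\mathcal L$. For $\eta>0$, define the parameter space and its minimax risk by

$$\Theta_{\mathcal L}(\eta^2)=\{V:\ \Sigma\succ0,\ \Sigma^{-1}\in\mathcal L,\ \beta^T\Sigma\beta\le\eta^2\sigma^2\},\qquad r_{\mathcal L}(\eta^2)=\inf_{\hat y}\sup_{V\in\Theta_{\mathcal L}(\eta^2)}R_V(\hat y).$$

In a graphical model, $\mathcal L$ consists of the matrices whose off-diagonal entries vanish outside a given edge set. Then $k$ is $d$ plus the number of edges. In asymptotic statements, $d$, $N$ and $\mathcal L$ depend on $n$.

**Theorem 1.** *Fix $\rho,\eta\in(0,\infty)$. There are constants $c,C\in(0,\infty)$, depending only on $\rho$ and $\eta$, with the following property. For every sequence of linear concentration models with $d/n\to\rho$ and $k/(nN)\to\tau$,*

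$$R_r(\eta^2,\rho)+c\tau\ \le\ \liminf_{n\to\infty} r_{\mathcal L}(\eta^2)\ \le\ \limsup_{n\to\infty} r_{\mathcal L}(\eta^2)\ \le\ R_r(\eta^2,\rho)+C\tau .$$

Theorem 1 is proved in Appendix A. The upper bound covers the whole model, including matrices with arbitrarily large condition number. The lower bound is local. For any prescribed $\Sigma_0$ in the model, its proof uses only $\sigma^2=1$ and matrices with $\|\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}-I\|_F\le1/2$.

The ratio $k/(nN)$ is bounded when $d/n\to\rho$, so passing to subsequences gives the following corollary.

**Corollary 1.** *Suppose that $d/n\to\rho\in(0,\infty)$ and $\eta>0$ is fixed.*

*(a) $r_{\mathcal L}(\eta^2)\to R_r(\eta^2,\rho)$ if and only if $k=o(nN)$.*

*(b) For graphical models with $N=n+1$, this happens if and only if the number of edges is $o(n^2)$.*

*(c) There is $\alpha=\alpha(\rho,\eta)>0$ such that $\limsup r_{\mathcal L}(\eta^2)<\eta^2$ whenever $k\le\alpha d^2$.*

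Part (c) complements the impossibility theorem of Dicker (2013). However large the fixed ratio $\rho$ is, non-trivial prediction remains possible when a small positive fraction of the entries of $\Sigma^{-1}$ are unrestricted and the rest are zero. The unrestricted entries may be in any known positions.

## 4. Conditional ridge rules

### 4.1. The rule for a known signal-to-noise bound

For a $d\times d$ matrix $M\succeq0$, define the generalized ridge rule

$$\hat y_M=\mathbf x_\ell^TMX^T(I+XMX^T)^{-1}\mathbf y .$$

If $\sigma^2=1$ and $\beta\sim N(0,M)$ given the predictors, this is the posterior mean of $y_\ell$. Let $Q=(I+X_+MX_+^T)^{-1}$ and

$$u(M)=\operatorname{tr}(MS),\qquad v(M)=\ell^{-1}\operatorname{tr}Q,\qquad w(M)=1/Q_{\ell\ell}.$$

Under the same prior, $u(M)$ is the expected in-sample signal strength and $w(M)$ is the posterior variance of $y_\ell$.

Let $T\in\mathbb R^k$ be the vector of inner products of $NS_N$ with a basis of $\mathcal L$. The joint density of the predictors is proportional to $\exp\{-N\operatorname{tr}(\Sigma^{-1}S_N)/2\}$, so $T$ is sufficient for $\Sigma$. Conditional expectation over the predictors given $T=t$, denoted $E_t$, therefore involves no unknown parameters. Put

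$$\Phi_t(M)=E_t\big[w(M)-p\{u(M)\}\big],\qquad p(u)=\sqrt n\,(u-\eta^2)_+^2 .$$

Let $\hat M(t)$ be a measurable maximizer of $\Phi_t$ over $M\succeq0$. The *conditional ridge rule* is

$$\hat y_{cr}(\eta^2)=\hat y_{\hat M(T)} .$$

In words, we find the least favorable Gaussian prior for the conditional design and use its Bayes rule. This is the classical route to linear minimax estimators (Pinsker, 1980), with the penalty $p$ in place of a hard constraint.

**Proposition 1.** *For almost every $t$, the function $\Phi_t$ is concave and has a maximizer, which can be chosen measurably. For all $V\in\Theta_{\mathcal L}(\eta^2)$,*

$$1+R_V\{\hat y_{cr}(\eta^2)\}\le E_\Sigma\,\Phi_T\{\hat M(T)\}+2\eta^4n^{-1/2}.$$

The coefficient vector does not appear on the right-hand side. What remains is essentially a normalized trace, which is insensitive to poor behavior in a small number of directions. For this reason operator norm consistency is never needed.

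**Theorem 2.** *Suppose that $0<\rho_-\le d/n\le\rho_+<\infty$ and $0<\eta\le\eta_+$. There is a constant $C$, depending only on $\rho_-,\rho_+,\eta_+$, such that for every $\mathcal L$ and every $N\ge n+1$,*

$$\sup_{V\in\Theta_{\mathcal L}(\eta^2)}R_V\{\hat y_{cr}(\eta^2)\}\le R_{r,n}(\eta^2)+C\Big(\frac{k}{nN}+\frac1{\sqrt n}\Big).$$

Proposition 1 and Theorem 2 are proved in Appendix A.

### 4.2. Adaptive rules

The rule $\hat y_{cr}(\eta^2)$ does not depend on $\sigma^2$, and $\eta^2$ can be chosen by validation. Fix an enumeration $\eta_1^2,\eta_2^2,\dots$ of the positive rationals, and set aside $h=\lfloor\sqrt n\rfloor$ labeled observations. From the other data, form the rules $\hat y_{cr}(\eta_j^2)$ for $j\le\log n$, viewed as functions of the new predictor. Truncate each at $\pm\max_{i\le n-h}|y_i|$. Let $\check y_{cr}$ be the truncated rule with the smallest squared error on the $h$ validation observations.

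**Theorem 3.** *Suppose that $d/n\to\rho\in(0,\infty)$ and $k/(nN)\to\tau$. For every fixed $\eta>0$,*

$$\limsup_{n\to\infty}\sup_{V\in\Theta_{\mathcal L}(\eta^2)}R_V(\check y_{cr})\le R_r(\eta^2,\rho)+C\tau,$$

*where $C$ depends only on $\rho$ and $\eta$.*

When $k=o(nN)$, a single rule is therefore asymptotically minimax for every $\eta^2$. It matches an oracle that knows both $\Sigma$ and $\eta^2$.

## 5. Comparative analysis

### 5.1. Ridge and James-Stein estimators

At the two extremes, the conditional ridge rule takes the forms considered by Dicker (2013). If $\mathcal L$ is spanned by $\Sigma_0^{-1}$, concavity and rotation invariance show that $\hat M$ may be taken proportional to $\Sigma_0^{-1}$. This gives ridge regression with a penalty proportional to $\Sigma_0$.

Suppose instead that $\mathcal L$ contains all symmetric matrices, $N=n+1$ and $d\le n$. The same argument allows $\hat M=(aX_+^TX_+)^{-1}$ for some $a\in(0,\infty]$. Then

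$$\hat y_{cr}=\frac{\mathbf x_\ell^T(X^TX)^{-1}X^T\mathbf y}{1+a+a\,\mathbf x_\ell^T(X^TX)^{-1}\mathbf x_\ell},$$

which shrinks the least squares prediction by a scalar factor, as the James-Stein estimator does.

### 5.2. Plug-in ridge regression

Consider the star graph, in which vertex 1 is joined to all other vertices and there are no further edges. Here $k=2d-1$.

**Proposition 2.** *Suppose that $d/n\to\rho\in(0,\infty)$ and $N=O(d)$. In the star graphical model, $r_{\mathcal L}(\eta^2)\to R_r(\eta^2,\rho)$. However, no estimator of $\Sigma$ is uniformly consistent in operator norm, even over the matrices in the model with eigenvalues in $[1/3,3]$.*

Thus operator norm consistency is not necessary for attaining the oracle ridge risk.

### 5.3. Linear restrictions on the covariance matrix

One might expect Theorem 1 to hold for any smooth family with $k$ parameters. It does not.

**Proposition 3.** *Suppose that $d>N$. Let $\Sigma$ range over the positive definite matrices in the $(d+1)$-dimensional linear space*

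$$\left\{\begin{pmatrix}a&\theta^T\\ \theta&a'I_{d-1}\end{pmatrix}:\ a,a'\in\mathbb R,\ \theta\in\mathbb R^{d-1}\right\}.$$

*Then the minimax predictive risk under the constraint $\beta^T\Sigma\beta\le\eta^2\sigma^2$ equals $\eta^2$, the worst-case risk of $\hat y=0$.*

These matrices have the zero pattern of the star graph, but their inverses span all symmetric matrices. The sufficient statistic is the whole of $S_N$.

## 6. Discussion

### 6.1. Distributional assumptions

Normality of the predictors is essential to the argument, because it makes $T$ sufficient. Normality of the errors matters less. Theorem 2 uses only that the errors are independent of each other and of the predictors, with mean zero and common variance. The space $\mathcal L$ must be known and correctly specified, and our results do not cover graphs that have to be learned from the data.

### 6.2. Practical implications

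Theorem 1 makes structural knowledge and unlabeled data comparable, since the order of the cost depends on them only through $k/N$. A graph used for dense prediction can therefore be generous. Adding doubtful edges costs nothing asymptotically while the total stays $o(nN)$.

Three limitations remain. The constants $c$ and $C$ do not match, and the exact limit for $\tau>0$ may depend on more than $k$. The conditional ridge rule is linear in $\mathbf y$ but not in the new predictor, which enters $T$. Finally, although $\hat M$ solves a concave maximization problem, evaluating $E_t$ requires integration over a conditional distribution. We do not claim an efficient algorithm for general $\mathcal L$.

## Appendices

We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018). For a standard Gaussian vector $\xi$, the Poincaré inequality states that $\operatorname{Var}f(\xi)\le E\|\nabla f(\xi)\|^2$. If $f$ is 1-Lipschitz with mean zero, then $Ee^{\lambda f(\xi)}\le e^{\lambda^2/2}$, and hence $Ee^{f(\xi)^2/4}\le\sqrt2$. A standard Gaussian $j\times d$ matrix has operator norm at most $\sqrt j+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$.

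## Appendix A

Let $M_0=(\eta^2/d)I$, let $Q_0$ be the corresponding value of $Q$, and put $\phi_n(s)=s(1+\eta^2\ell s/d)^{-2}$. Then $X_+^TQ_0^2X_+=\ell\phi_n(S)$. With $\Delta=X_+(M-M_0)X_+^T$, the resolvent identity gives

$$v(M)=v(M_0)-\operatorname{tr}\{(M-M_0)\phi_n(S)\}+\ell^{-1}\operatorname{tr}(Q_0\Delta Q\Delta Q_0). \tag{3}$$

**Proof of Proposition 1.** Fix a version of the conditional distribution under one matrix in the model. It is valid throughout the model, because the likelihood ratios are positive functions of $T$. Since $\mathcal L$ contains a positive definite matrix, this distribution has bounded support for almost every $t$. We may therefore differentiate under $E_t$.

We have

$$w(M)=\min\{q^T(I+X_+MX_+^T)q:\ q\in\mathbb R^\ell,\ q_\ell=1\},$$

with minimizer $q=Qe_\ell/Q_{\ell\ell}$. Hence $w$ and $\Phi_t$ are concave, and the derivative of $w$ in direction $A$ is $q^TX_+AX_+^Tq$.

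The function $\Phi_t$ depends on $M$ only through its compression to the range of $E_tS$. Since $w\le1+\ell u$, it tends to $-\infty$ as $\operatorname{tr}(ME_tS)\to\infty$. So a maximizer exists. The maximizer of smallest Frobenius norm is measurable, being the limit as $j\to\infty$ of the unique maximizers of $\Phi_t(M)-\|M\|_F^2/j$.

By scaling we may take $\sigma^2=1$. Evaluate $q,u,w$ at $\hat M=\hat M(T)$. Block inversion gives $y_\ell-\hat y_{cr}=\sum_{i\le\ell}q_iy_i$, so

$$1+R_V(\hat y_{cr})=E\{\|q\|^2+(q^TX_+\beta)^2\}.$$

The derivative of $\Phi_t$ at $\hat M$ in the feasible direction $\beta\beta^T-\hat M$ is nonpositive. By convexity of $p$, this yields

$$E_t\{(q^TX_+\beta)^2-q^TX_+\hat MX_+^Tq\}\le E_t\{p'(u)(\beta^TS\beta-u)\}\le E_t\{p(\beta^TS\beta)-p(u)\}.$$

Add $E_tw$ to both sides, use $w=\|q\|^2+q^TX_+\hat MX_+^Tq$, and average over $T$. We obtain

$$1+R_V(\hat y_{cr})\le E\Phi_T(\hat M)+Ep(\beta^TS\beta).$$

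The variable $\beta^TS\beta$ has mean at most $\eta^2$ and variance at most $2\eta^4/\ell$. So the last term is at most $2\eta^4n^{-1/2}$. □

**Proof of Theorem 2.** Constants in this proof depend only on $\rho_-,\rho_+,\eta_+$. We show that, for every measurable function $M=M(T)\succeq0$,

$$E[w(M)-p\{u(M)\}]\le1+R_{r,n}(\eta^2)+C\{k/(nN)+n^{-1/2}\}. \tag{4}$$

The theorem then follows from Proposition 1.

Replacing $\mathbf x_i$, $M$ and $\mathcal L$ by $\Sigma^{-1/2}\mathbf x_i$, $\Sigma^{1/2}M\Sigma^{1/2}$ and $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ leaves $u,v,w$ and $k$ unchanged. So we may assume that $\Sigma=I$. Write $Z=X_+$.

*Step 1: reduction to a trace.* Multiplying $Z$ on the left by an orthogonal matrix preserves both $T$ and the law of the predictors. In (4) we may therefore replace $w$ by $\bar w=E_\omega(\omega^TQ\omega)^{-1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^\ell$.

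Since $(\omega^TQ\omega)^{-1}\le\omega^TQ^{-1}\omega$, we have $1/v\le\bar w\le1+u$. In particular $\bar w-p(u)\le C$, so we may assume that $n$ is large. Then $\bar w-p(u)\le0$ whenever $u>\eta^2+1$.

We also have $E_\omega(\omega^TQ\omega-v)^2\le2/\ell$ and $E_\omega(\omega^TQ^{-1}\omega)^2\le3(1+u)^2$. By the Cauchy-Schwarz inequality,

$$\bar w-\frac1v\le\frac1vE_\omega\big\{|v-\omega^TQ\omega|\,\omega^TQ^{-1}\omega\big\}\le\sqrt{6/\ell}\,(1+u)^2. \tag{5}$$

Let $v_0=Ev(M_0)$. Jensen's inequality gives $1/v_0\le Ew(M_0)=1+R_{r,n}(\eta^2)\le1+\eta^2$. By rotation invariance, $E\phi_n(S)=bI$ for a scalar $b\le1$. Let $\mathcal K=\{Z:\|Z\|\le K_1\sqrt n\}$, with the constant $K_1$ chosen so that $P(Z\notin\mathcal K)\le e^{-n}$. On $\mathcal K$ we have $\phi_n(S)\succeq cS$, so $b\ge c>0$. Define

$$G(M,Z)=v(M)+bu(M),\qquad g_0=EG(M_0,Z)=v_0+b\eta^2,\qquad e=\{g_0-G(M,Z)\}_+ .$$

Then $v_0-v\le e+b(u-\eta^2)_+$. If $u\le\eta^2+1$, both $v$ and $v_0$ are bounded below, and so

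$$\frac1v-p(u)\le\frac1{v_0}+Ce+C(u-\eta^2)_+-\sqrt n(u-\eta^2)_+^2\le\frac1{v_0}+Ce+Cn^{-1/2}.$$

In view of (5), it suffices to prove

$$Ee\le C\{k/(nN)+1/n\}. \tag{6}$$

*Step 2: large eigenvalues of $M$.* Choose a constant $K\ge\max\{\eta^2,2d/(b\ell)\}$. Fix $t$. Let $P$ be the spectral projection of $M=M(t)$ for eigenvalues above $K/d$, let $r$ be its rank, and put $M'=M(I-P)$.

The values of $Q$ at $M$ and $M'$ differ by a matrix of rank at most $r$ and norm at most 1. Hence

$$v(M)\ge v(M')-r/\ell,\qquad u(M)\ge u(M')+K\|ZP\|_F^2/(d\ell).$$

The function $f_t(Z)=\|ZP\|_F-E\|ZP\|_F$ is 1-Lipschitz with mean zero. The Poincaré inequality gives $(E\|ZP\|_F)^2\ge\ell r-1$, so $\|ZP\|_F^2\ge(\ell r-1)/2-f_t(Z)^2$. By the choice of $K$,

$$G(M,Z)\ge G(M',Z)-C\{1+f_t(Z)^2\}/n^2. \tag{7}$$

*Step 3: the remaining eigenvalues.* Keep $t$ fixed, and put $\zeta=\sqrt d\,\|M'-M_0\|_F$. Apply (3) at $M'$. By the definition of $b$, the linear terms cancel in expectation, and

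$$E\{G(M',Z)-G(M_0,Z)\}=\ell^{-1}E\operatorname{tr}(Q_0\Delta Q\Delta Q_0).$$

On $\mathcal K$, both $Q$ and $Q_0$ are at least $cI$. The off-diagonal entries of $\Delta$ show that $E\|\Delta\|_F^2\ge\ell(\ell-1)\|M'-M_0\|_F^2$. The complement of $\mathcal K$ contributes at most $\|M'-M_0\|_F^2E(\|Z\|^4;Z\notin\mathcal K)$ to this expectation. Thus

$$E\{G(M',Z)-G(M_0,Z)\}\ge c\zeta^2. \tag{8}$$

For fixed $M$, we have $\nabla_ZG(M,Z)=(2/\ell)(bI-Q^2)ZM$. On $\mathcal K$,

$$\|Q^2-Q_0^2\|_F\le2\|\Delta\|_F\le C\sqrt n\,\zeta,\qquad \|ZM_0\|\le Cn^{-1/2},\qquad\|Z(M'-M_0)\|_F\le C\zeta .$$

So $G(M',\cdot)-G(M_0,\cdot)$ is $C\zeta/n$-Lipschitz on the convex set $\mathcal K$. Compose it with the nearest-point projection onto $\mathcal K$. The result has the same Lipschitz constant everywhere, and its mean differs from the mean in (8) by at most $Ce^{-cn}$.

After centering and rescaling this function, we obtain a 1-Lipschitz function $\tilde f_t$ with mean zero such that, on $\mathcal K$,

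$$G(M',Z)-G(M_0,Z)\ge c\zeta^2-Ce^{-cn}-\frac{C\zeta}{n}|\tilde f_t(Z)|\ge-\frac{C\{1+\tilde f_t(Z)^2\}}{n^2}. \tag{9}$$

If $\zeta=0$, take $\tilde f_t=0$.

*Step 4: conclusion.* Inequalities (7) and (9) hold pointwise in $t$, so we may set $t=T$. Since $e\le g_0\le C$,

$$e\le\frac C{n^2}\Big[1+\min\{f_T(Z)^2,n^2\}+\min\{\tilde f_T(Z)^2,n^2\}\Big]+|G(M_0,Z)-g_0|+C\,1\{Z\notin\mathcal K\}.$$

The Poincaré inequality gives $E|G(M_0,Z)-g_0|\le C/n$. By Lemma B4, the expectation of the bracket is at most $C(1+kn/N)$. This proves (6). □

**Proof of Theorem 1.** The upper bound follows from Theorem 2. For the lower bound, a linear change of the predictors lets us assume that $I\in\mathcal L$. Take $\sigma^2=1$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Constants now depend only on $\rho$ and $\eta$.

Let $F$ be the Marčenko-Pastur law with ratio $\rho$. It is the limiting spectral distribution of $S$ under $\Sigma=I$, and it has mean 1 and variance $\rho$ (Bai and Silverstein, 2010). Put $\phi(s)=s(1+\eta^2s/\rho)^{-2}$ and

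$$\gamma=\frac{2\tau}{\rho^2}\in[0,1],\qquad\rho'=\frac{\int s\phi\,dF}{\int\phi\,dF}-1,\qquad\mu=\frac{\gamma(\rho+\rho')}2 .$$

The probability measure $s\,dF(s)$ is nondegenerate with mean $1+\rho$. Reweighting it by the strictly decreasing function $\phi(s)/s$ lowers its mean. Hence $-1<\rho'<\rho$. Assume for now that $\gamma>0$.

*Step 1: the prior.* Let $\delta>0$ be a small constant. For $\|\beta\|^2\le4\eta^2$, define $\Sigma_\beta$ by

$$\Sigma_\beta^{-1}=I+\frac{\delta d}{N\eta^2}\,\Pi(\beta\beta^T)\in\mathcal L .$$

If $\delta\le1/(16\rho)$ and $n$ is large, then $\|\Sigma_\beta^{-1}-I\|_F\le1/2$. Set $\Sigma=\Sigma_\beta$, and give $\beta$ the prior density proportional to

$$(\det\Sigma_\beta)^{N/2}\exp\Big\{-\frac d{2\eta^2}(1-\delta-\delta\mu)\|\beta\|^2\Big\}\,1\{\|\beta\|^2\le4\eta^2\}.$$

The determinant cancels the one in the density of the predictors. Also $\langle\Pi(\beta\beta^T),S_N\rangle=\beta^T\Pi(S_N)\beta$. Given all $N$ predictors, $\beta$ therefore has density proportional to

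$$\exp\Big\{-\frac d{2\eta^2}\beta^T(I+\delta H)\beta\Big\}\,1\{\|\beta\|^2\le4\eta^2\},\qquad H=W-\mu I,\quad W=\Pi(S_N-I). \tag{10}$$

When $I+\delta H\succ0$, this is a truncated $N(0,M)$ law with $M=(\eta^2/d)(I+\delta H)^{-1}$. Its dependence on the design resembles that of the $g$-prior of Zellner (1986). Priors that tie $\Sigma$ to $\beta$ also appear in the lower bounds of Verzelen and Gassiat (2018).

*Step 2: limits under the prior.* Write $\mathbf x_i=\Sigma_\beta^{1/2}z_i$, where the $z_i$ are standard Gaussian and independent of $\beta$. A superscript $\circ$ marks quantities computed from the $z_i$. Since $\|\Sigma_\beta^{1/2}-I\|_F\le1/2$,

$$\|S-S^\circ\|_F\le2\|S^\circ\|,\qquad\|W-W^\circ\|_F\le2\|S_N^\circ\|. \tag{11}$$

For a unit vector $a$, put $A=\Pi(aa^T)$, so that $\|A\|_F\le1$. Then $a^TW^\circ a=N^{-1}\sum_i(z_i^TAz_i-\operatorname{tr}A)$. By Bernstein's inequality, this exceeds $x$ in absolute value with probability at most $2\exp\{-cN\min(x,x^2)\}$. A union bound over a $1/4$-net of size $9^d$ now bounds $\|W^\circ\|$. So there is a constant $K_0$, not depending on $\delta$, such that

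$$P(\|S\|\le K_0,\ \|H\|\le K_0)\to1. \tag{12}$$

We require $\delta K_0\le1/2$.

We claim that, in probability,

$$\frac{\|W\|_F^2}d\to\gamma\rho,\qquad\frac{\langle S,W\rangle}d\to\gamma\rho,\qquad\frac{\langle\phi_n(S),W\rangle}d\to\gamma\rho'\!\int\phi\,dF. \tag{13}$$

Let $f$ be the identity function or $\phi_n$. It is 1-Lipschitz on $[0,\infty)$, and hence 1-Lipschitz on positive semidefinite matrices in Frobenius norm. By (11), it suffices to prove (13) for $S^\circ$ and $W^\circ$.

The gradients of these three normalized quantities with respect to $(z_1,\dots,z_N)$ have norm at most $Cd^{-1}(1+\|S^\circ\|+\|S_N^\circ\|)^{3/2}$. By the Poincaré inequality, their variances tend to zero. It remains to compute their means. The first follows from $E\|W^\circ\|_F^2=2k/N$.

For the other two, independence of the rows gives

$$E\langle f(S^\circ),W^\circ\rangle=\frac\ell N\,E\langle f(S^\circ),\Pi(S^\circ-I)\rangle .$$

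The last expectation is the trace over $\mathcal L$ of the quadratic form $A\mapsto E\{\langle f(S^\circ),A\rangle\langle S^\circ-I,A\rangle\}$. This form is invariant under orthogonal conjugation, which acts irreducibly on traceless symmetric matrices. On that space the form is therefore a multiple of $\|A\|_F^2$. Its value at $I/\sqrt d$ is $O(1)$. With $D=d(d+1)/2$, it follows that

$$E\langle f(S^\circ),\Pi(S^\circ-I)\rangle=\frac{k-1}{D-1}\,E\langle f(S^\circ),S^\circ-I\rangle+O(1).$$

Now $\ell(k-1)/\{N(D-1)\}\to\gamma$. Also, $d^{-1}E\langle f(S^\circ),S^\circ-I\rangle$ tends to $\rho$ for the identity function and to $\rho'\int\phi\,dF$ for $\phi_n$. This proves (13).

*Step 3: the signal strength decreases while the posterior variance increases.* By (11), the spectral distribution of $S$ still tends to $F$. Since $R_r=R_r(\eta^2,\rho)=\rho\int(s+\rho/\eta^2)^{-1}dF$, we have, in probability,

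$$u(M_0)\to\eta^2,\qquad v(M_0)\to1-\rho+\rho R_r/\eta^2=\frac1{1+R_r}.$$

The last equality is (2).

We have $M-M_0=(\eta^2/d)\{-\delta H+\delta^2H(I+\delta H)^{-1}H\}$. On the event in (12), this and (3) give

$$u(M)\le u(M_0)-\frac{\delta\eta^2}d\langle S,H\rangle+\frac{C\delta^2}d\|H\|_F^2,$$

$$v(M)\le v(M_0)+\frac{\delta\eta^2}d\langle\phi_n(S),H\rangle+\frac{C\delta^2}d\|H\|_F^2 .$$

By (13) and the choice of $\mu$,

$$\frac{\langle S,H\rangle}d\to\frac{\gamma(\rho-\rho')}2,\qquad\frac{\langle\phi_n(S),H\rangle}d\to-\frac{\gamma(\rho-\rho')}2\int\phi\,dF,$$

and $\|H\|_F^2/d\le C\gamma+o_P(1)$. We can therefore fix $\delta$ and $c>0$, depending only on $\rho$ and $\eta$, such that with probability tending to 1,

$$u(M)\le\eta^2-c\gamma,\qquad1/v(M)\ge1+R_r+c\gamma. \tag{14}$$

Let $\mathcal G$ be the intersection of the events in (12) and (14). Both $\mathcal G$ and $M$ are functions of the predictors that are symmetric in $\mathbf x_1,\dots,\mathbf x_\ell$.

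*Step 4: from Bayes risk to minimax risk.* Let $P$ be the joint law constructed above. Define $P'$ by removing the truncation in (10) on $\mathcal G$. On that event $M\preceq(2\eta^2/d)I$, so the total variation distance between $P$ and $P'$ is at most $\Pr(\chi^2_d>2d)\to0$.

Under $P'$, on $\mathcal G$, the variable $\beta^TS\beta$ has conditional mean $u(M)$ and conditional variance $O(1/d)$. Under $P$, $\beta^TS\beta-\beta^T\Sigma_\beta\beta\to0$ in probability. Hence (14) implies

$$P(\beta^T\Sigma_\beta\beta\le\eta^2)\to1. \tag{15}$$

Let $\hat y$ be any rule, and let $\hat y^B$ be its truncation to $[-B,B]$. For every real $m$,

$$(\hat y^B-m)^2\le(\hat y-m)^2+(|m|-B)_+^2. \tag{16}$$

So truncation raises the risk on $\Theta_{\mathcal L}(\eta^2)$ by at most a quantity $\varepsilon_B$ that is free of $n$ and tends to 0 as $B\to\infty$. For fixed $B$, the loss $(\hat y^B-\mathbf x_\ell^T\beta)^2$ has bounded second moment under both $P$ and $P'$. Using (15), we get, uniformly in $\hat y$,

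$$\sup_{V\in\Theta_{\mathcal L}(\eta^2)}R_V(\hat y)+\varepsilon_B\ge E'\{(\hat y^B-\mathbf x_\ell^T\beta)^2;\mathcal G\}-o(1)\ge E\{w(M)-1;\mathcal G\}-o(1).$$

The second inequality holds because $w(M)-1$ is the posterior variance of $\mathbf x_\ell^T\beta$ under $P'$. By symmetry in the first $\ell$ predictors,

$$E\{w(M);\mathcal G\}=E\Big\{\frac1\ell\sum_{i\le\ell}\frac1{Q_{ii}};\mathcal G\Big\}\ge E\{1/v(M);\mathcal G\}.$$

Apply (14), let $n\to\infty$, and then let $B\to\infty$. This gives $\liminf r_{\mathcal L}(\eta^2)\ge R_r+c\gamma$, as required.

Finally, suppose that $\gamma=0$. Use the same prior with $\delta=0$ and with $\tilde\eta<\eta$ in place of $\eta$. Then $u(M)\to\tilde\eta^2$ and $1/v(M)\to1+R_r(\tilde\eta^2,\rho)$. Step 4 gives the lower bound $R_r(\tilde\eta^2,\rho)$, and we let $\tilde\eta\uparrow\eta$. □

**Proof of Theorem 3.** Take $\sigma^2=1$, and put $B=\max_{i\le n-h}|y_i|$. The outcomes are independent centered normal variables with common variance in $[1,1+\eta^2]$. Uniformly over $\Theta_{\mathcal L}(\eta^2)$, therefore, $E(|y_\ell|-B)_+^2\to0$ and $EB^4=O(\log^2n)$. By (16) with $m=y_\ell$, truncation adds $o(1)$ to the risk of each candidate.

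For each truncated candidate, the validation error differs from the conditional prediction error by $O(h^{-1/2}\log n)$ in $L^1$. There are at most $\log n$ candidates, so selection adds a further $O(h^{-1/2}\log^2n)=o(1)$.

Now apply Theorem 2, with sample sizes $n-h$ and $N-h$, to a fixed candidate with $\eta\le\eta_j\le\eta+1$. The limit superior in the theorem is at most $R_r(\eta_j^2,\rho)+C\tau$. Let $\eta_j\downarrow\eta$. □

**Proof of Proposition 2.** The first statement follows from Corollary 1. For the second, take $\beta=0$. Let each predictor have coordinates $x_1=\xi_1$ and $x_j=\theta_j\xi_1+\xi_j$ for $j\ge2$, where the $\xi_j$ are independent standard normal variables. Draw the $\theta_j$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}$.

Then $\Sigma^{-1}$ has the star pattern, the eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$, and $\Sigma_{j1}=\theta_j$. Given the first coordinates of the $N$ predictors, the data on $\theta_j$ amount to one normal observation with mean $\theta_j$ and a $\chi^2_N$-distributed precision. Since $N=O(d)$, the Bayes risk for each $\theta_j$ under squared error is at least $c/d$. The Bayes risk for the vector $\theta$ is thus bounded away from zero. An operator norm-consistent estimator of $\Sigma$ would contradict this, after its estimate of $\theta$ is projected onto the unit ball. □

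**Proof of Proposition 3.** The null rule gives the upper bound. For the lower bound, take $\sigma^2=1$ and $\mathbf x_i=(\theta^Tz_i+\xi_i,\ z_i^T)^T$, with independent $z_i\sim N(0,I_{d-1})$ and $\xi_i\sim N(0,1)$. The covariance matrix lies in the stated space. Let $\beta=\eta(1,-\theta^T)^T$, so that $\mathbf x_i^T\beta=\eta\xi_i$. Give $\theta$ the prior $N(0,\lambda I)$.

The matrix $Z$ with rows $z_1,\dots,z_N$ has full row rank almost surely. Reveal $Z$, the errors, and all $\xi_i$ with $i\ne\ell$. The only remaining observation is $Z\theta+\xi_\ell e_\ell$. The posterior variance of $\xi_\ell$ is therefore

$$\big[1+\lambda^{-1}\{(ZZ^T)^{-1}\}_{\ell\ell}\big]^{-1},$$

which increases to 1 as $\lambda\to\infty$. By monotone convergence, the minimax risk is at least $\eta^2$. □

## Appendix B

All constants in this appendix are universal. In Lemmas B2-B4, $\mathbf Z$ is an $N\times d$ standard Gaussian matrix, and $\mathcal L$ is any space of symmetric matrices with orthonormal basis $E_1,\dots,E_k$, where $k\ge1$. We write $T=(\langle E_a,\mathbf Z^T\mathbf Z\rangle)_{a\le k}$.

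The first lemma combines integral geometry with Bézout's theorem. For $k=1$, Kane (2011) used a rotation argument of this kind to bound Gaussian surface area.

**Lemma B1.** *Let $\Psi:\mathbb R^m\to\mathbb R^k$ have polynomial coordinates of degree at most 2. Let $J=\det(D\Psi\,D\Psi^T)^{1/2}$, and let $\xi\sim N(0,I_m)$. For every measurable $g\ge0$,*

$$E[g\{\Psi(\xi)\}J(\xi)]\le2^k(2\pi)^{-k/2}\int_{\mathbb R^k}g(t)\,dt .$$

*Proof.* Let $\xi_0,\dots,\xi_k$ be independent copies of $\xi$. For $\omega$ in the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$, put $\xi(\omega)=\sum_i\omega_i\xi_i$ and $\psi(\omega)=\Psi\{\xi(\omega)\}$.

By Sard's theorem, almost every $t$ is a regular value of $\psi$. For such $t$, the points of $\psi^{-1}(t)$ are nondegenerate solutions of $k+1$ equations of degree at most 2 in $k+1$ unknowns. By Bézout's theorem there are at most $2^{k+1}$ of them. The area formula gives

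$$\int_{\mathbb S^k}g\{\psi(\omega)\}\,|\det D\psi(\omega)|\,d\omega\le2^{k+1}\int g(t)\,dt .$$

For fixed $\omega$, the vector $\xi(\omega)$ and its derivatives along an orthonormal tangent frame are independent standard Gaussian vectors. The left-hand side therefore has expectation $|\mathbb S^k|\,m_k\,E[g\{\Psi(\xi)\}J(\xi)]$. Here $m_k=2^{k/2}\Gamma\{(k+1)/2\}/\sqrt\pi$ is the mean absolute determinant of a standard Gaussian $k\times k$ matrix. Since $|\mathbb S^k|\,m_k=2(2\pi)^{k/2}$, the lemma follows. □

Injectivity of $A\mapsto\mathbf ZA$ on $\mathcal L$ is studied in work on the existence of estimators in linear concentration models (Forbes and Lauritzen, 2015). We need a quantitative version that is uniform in $\mathcal L$.

**Lemma B2.** *With probability at least $1-Ck/N^2$, the quadratic form $A\mapsto\|\mathbf ZA\|_F^2$ on $\mathcal L$ has determinant at least $(cN)^k$.*

*Proof.* We first prove the following claim for a standard Gaussian $j\times d$ matrix $Y$.

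*With probability at least $1-2^{13}\sqrt k/j$, the form $\|YA\|_F^2$ on $\mathcal L$ has at least $k/8$ eigenvalues that are at least $j/16$.*

Let $U=\sum_aE_a^2$, which has trace $k$. Let $P$ be its spectral projection for eigenvalues above $2\sqrt k$, and put $P^\perp=I-P$. The rank of $P$ is at most $\sqrt k/2$. So $A\mapsto PAP$ is an orthogonal projection of rank at most $k/4$, and $\sum_a\|PE_aP\|_F^2\le k/4$. Because each $E_a$ is symmetric,

$$\sum_a\|E_aP^\perp\|_F^2\ge\frac12\sum_a\big(1-\|PE_aP\|_F^2\big)\ge\frac{3k}8 .$$

Let $\Lambda$ be the matrix of the form $j^{-1}\|YAP^\perp\|_F^2$ on $\mathcal L$. Then $0\preceq E\Lambda\preceq I$ and $\operatorname{tr}E\Lambda\ge3k/8$. Hence at least $k/4$ eigenvalues of $E\Lambda$ are at least $1/8$. Moreover,

$$E\|\Lambda-E\Lambda\|_F^2\le\frac2j\sum_{a,b}\|E_aP^\perp E_b\|_F^2=\frac2j\operatorname{tr}(P^\perp UP^\perp U)\le\frac{4k^{3/2}}j .$$

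If fewer than $k/8$ eigenvalues of $\Lambda$ are at least $1/16$, the Hoffman-Wielandt inequality gives $\|\Lambda-E\Lambda\|_F^2\ge k/2^{11}$. Markov's inequality and the bound $\|YA\|_F\ge\|YAP^\perp\|_F$ prove the claim.

We now iterate. We may assume that $k\le c_0N^2$ for a small constant $c_0$, since otherwise the lemma is vacuous for large $C$. Put $\lambda=(7/8)^{1/4}$, $k_0=k$, and

$$r_i=\lceil k_i/8\rceil,\qquad k_{i+1}=k_i-r_i,\qquad j_i=\lfloor(1-\lambda)\lambda^iN/2\rfloor,$$

stopping when $k_i=0$. Then $k_i\le\lambda^{4i}k$ and $\sum_i2j_i\le N$. While $k_i\ge1$, we have $\lambda^iN\ge N/\sqrt k\ge c_0^{-1/2}$, so $j_i\ge c\lambda^iN$.

Assign to stage $i$ two fresh batches of $j_i$ rows of $\mathbf Z$. Let $\mathcal Q_i(A)$ be the sum of $\|Az\|^2$ over the rows $z$ in these batches. Start with $\mathcal L_0=\mathcal L$. At stage $i$, the space $\mathcal L_i$ has dimension $k_i$ and depends only on earlier batches. Apply the claim on $\mathcal L_i$ to each of the two batches. Except with probability

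$$(2^{13}\sqrt{k_i}/j_i)^2\le C\lambda^{2i}k/N^2,$$

the form $\mathcal Q_i$ on $\mathcal L_i$ dominates $j_i/16$ times an orthogonal projection of rank $r_i$. Let $\mathcal L_{i+1}\subset\mathcal L_i$ be the kernel of this projection. The failure probabilities sum to at most $Ck/N^2$.

If every stage succeeds, taking a Schur complement gives

$$\det\Big(\sum_{i'\ge i}\mathcal Q_{i'}\Big|_{\mathcal L_i}\Big)\ge(j_i/16)^{r_i}\det\Big(\sum_{i'>i}\mathcal Q_{i'}\Big|_{\mathcal L_{i+1}}\Big).$$

The determinant in the lemma is therefore at least $\prod_i(c\lambda^iN)^{r_i}$. Finally, $\sum_ir_i=k$ and $\sum_iir_i=\sum_{i\ge1}k_i\le7k$. □

The next lemma bounds the bias that results when a Lipschitz function is chosen after seeing $T$. Its multiscale argument is related to the chaining of mutual information in Asadi et al. (2018).

**Lemma B3.** *There is an event $\mathcal A$ with $P(\mathcal A^c)\le Ck/N^2$ and the following property. Let $f_t(\mathbf z)$ be jointly measurable in $t\in\mathbb R^k$ and $\mathbf z\in\mathbb R^{N\times d}$. Suppose that each $f_t$ is 1-Lipschitz in Frobenius norm and satisfies $Ef_t(\mathbf Z)=0$. Then*

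$$E\{f_T(\mathbf Z)^2;\mathcal A\}\le Ck .$$

*Proof.* Let $\mathcal A$ be the event in Lemma B2. The gradient of the $a$th coordinate of $T$ is $2\mathbf ZE_a$. On $\mathcal A$, the Jacobian $J$ of the map $\mathbf Z\mapsto T$ is therefore at least $2^k(cN)^{k/2}$.

Write $\mathbf Z=B_1$, where $B$ is a standard Brownian motion in $\mathbb R^{N\times d}$. Let $\mathcal F_i$ be its history up to time $1-4^{-i}$. For fixed $t$ and $i\ge0$, put

$$D_i(t)=E\{f_t(B_1)\mid\mathcal F_{i+1}\}-E\{f_t(B_1)\mid\mathcal F_i\},$$

using the versions given by Gaussian convolution. The Lipschitz property implies that $f_t(\mathbf Z)=\sum_iD_i(t)$ for all $t$ simultaneously. Given $\mathcal F_i$, the variable $D_i(t)$ is a centered $2^{-i}$-Lipschitz function of a standard Gaussian vector. Thus $E\exp\{4^{i-1}D_i(t)^2\}\le\sqrt2$. Define the $\mathcal F_{i+1}$-measurable function

$$Y_i(t)=4^{i-1}D_i(t)^2-\|t-ET\|^2/(2N).$$

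Given $\mathcal F_{i+1}$, the matrix $\mathbf Z$ is a constant plus $2^{-i-1}\xi$, with $\xi$ standard Gaussian. So $T$ is a quadratic function of $\xi$, whose Jacobian on $\mathcal A$ is at least $2^{-ik}(cN)^{k/2}$. Apply Lemma B1 conditionally, with $g=e^{Y_i}$, and take expectations:

$$E\{e^{Y_i(T)};\mathcal A\}\le\frac{2^{(i+1)k}}{(2\pi cN)^{k/2}}\int Ee^{Y_i(t)}\,dt\le\sqrt2\,\big(2^{i+1}c^{-1/2}\big)^k .$$

By Jensen's inequality,

$$E\{Y_i(T);\mathcal A\}\le\log\big[1+E\{e^{Y_i(T)};\mathcal A\}\big]\le Ck(i+1).$$

Since $E\|T-ET\|^2=2kN$, it follows that $E\{D_i(T)^2;\mathcal A\}\le Ck(i+1)4^{-i}$. Summing over $i$ by Minkowski's inequality completes the proof. □

**Lemma B4.** *Let $Z$ consist of the first $\ell=n+1$ rows of $\mathbf Z$. Let $f_t$ be a jointly measurable family of 1-Lipschitz functions on $\mathbb R^{\ell\times d}$ with $Ef_t(Z)=0$. Then*

$$E\min\{f_T(Z)^2,n^2\}\le C(1+kn/N).$$

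*Proof.* Let $Z_1,\dots,Z_m$ be disjoint blocks of $\ell$ rows, where $m=\lfloor N/\ell\rfloor\ge N/(4n)$. The function $\{\sum_jf_t(Z_j)^2\}^{1/2}$ is 1-Lipschitz in $\mathbf Z$. By the Poincaré inequality, its mean is at most $\sqrt m$. Applying Lemma B3 to its centered version gives

$$E\Big\{\sum_jf_T(Z_j)^2;\mathcal A\Big\}\le C(k+m).$$

The pairs $(T,Z_j)$ all have the same distribution. Hence

$$E\min\{f_T(Z)^2,n^2\}\le C(k/m+1)+n^2P(\mathcal A^c)\le C(1+kn/N).\qquad\square$$
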